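# On the Integrality Ratio for Nested Solutions of the Asymmetric Held-Karp Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a feasible solution x of the Held-Karp relaxation for metric asymmetric TSP decomposes along tight cuts into pieces with at most b+1 vertices. We prove that some tour costs at most b times as much as x, whatever the depth of the decomposition and the denominators of x. For b = 2, the cycle-cut solutions, this matches the lower bound of Charikar, Goemans, and Karloff. The same results hold for paths. The integrality ratio for arbitrary solutions remains open.

*Key words:* asymmetric traveling salesman problem; Held-Karp relaxation; integrality ratio; tight cuts; cycle cuts

## 1. Introduction

In the asymmetric traveling salesman problem (ATSP), we are given n ≥ 3 cities and nonnegative costs c that obey the triangle inequality but need not be symmetric. We seek a cheapest Hamiltonian cycle, and write *ATSP* for its cost. The standard lower bound is the value *HK* of the relaxation of Held and Karp [6]:

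$$
\begin{aligned}
\min\quad & c(x)=\sum_{a\in E}c_ax_a\\
\text{subject to}\quad & x(\delta^-(U))\ge 1 &&\text{for all }\emptyset\ne U\subsetneq V,\\
& x(\delta^-(v))=x(\delta^+(v))=1 &&\text{for all }v\in V,\\
& x\ge 0 .
\end{aligned}\tag{1}
$$

For the path version, with endpoints s ≠ t, one uses the same program after adding a vertex whose only arcs are one to s and one from t, both of cost zero.

Charikar, Goemans, and Karloff [1] showed that *ATSP*/*HK* can be arbitrarily close to 2. The first constant upper bound is due to Svensson, Tarnawski, and Végh [13]. Traub and Vygen [14] lowered it to 22, and Vygen [16] recently obtained an approximation guarantee below 15. For paths, Friggstad, Gupta, and Singh [3] gave a simple family with ratio tending to 2. Köhne, Traub, and Vygen [9] proved a constant upper bound; see also Hajiaghayi and Yun [5]. Constant bounds for bounded genus had been found earlier by Oveis Gharan and Saberi [10]. Small half-integral instances have been studied by computer (Sosso, Bernardelli, and Gualandi [12]).

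The solutions in [1] have two special features. First, they are half-integral. As noted in [1], doubling such a solution gives a tour, so half-integral examples cannot exceed 2. Second, they are built by nesting very simple pieces inside *tight* sets, that is, sets U with x(δ⁻(U)) = 1. The ratio grows with the depth of the nesting.

The natural attempt at a larger lower bound therefore keeps the nesting and drops half-integrality. One could use many thin arcs between neighboring pieces, send unequal amounts in the two directions, and attach the arcs to unrelated vertices deep inside the pieces. We show that no such variation exceeds 2. More generally, we bound what nesting can achieve in terms of the pieces alone.

A family of noncrossing tight cuts divides a solution into smaller solutions, its *pieces* (Definition 2.2). We call x a *cycle-cut* solution if the pieces can be chosen to have three vertices each. Jin, Klein, and Williamson [7] studied the corresponding class for the symmetric problem and proved a bound of 4/3 in the half-integral case. Here cycle-cut solutions need not be half-integral, and their support may be the complete digraph.

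The proof rests on the following observation. Let a tight set consist of two halves, and fix the arcs by which it is entered and left. A walk that must visit both halves needs two crossings between them if these arcs meet the same half, and one otherwise. A walk that only has to pass through needs no crossing in the first case and one in the second. Together the two walks need exactly two crossings, wherever they enter and leave.

We therefore carry through the induction one walk that visits everything and b−1 spare walks, all with the same distribution of end arcs. The resulting condition is convex, so it suffices to check it at the vertices of a suitable polytope. Each such vertex either has a further tight cut or has small denominators. Building a random solution along a hierarchy of tight cuts is an idea familiar from Karlin, Klein, and Oveis Gharan [8] and from [7]. The condition on the spare walks is what prevents losses from accumulating with the depth.

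Our main result also allows pieces of any size, provided that their denominators are small.

**Theorem 1.1.** *Let b ≥ 2 be an integer and let x be feasible for (1). Suppose that x decomposes along tight cuts so that every piece satisfies one of the following:*

*(a) it has at most b+1 vertices;*

*(b) for some positive integer k ≤ b, the total value from each of its vertices to each other one is a multiple of 1/k.*

*Then ATSP ≤ b·c(x). In the path version, some Hamiltonian s–t path costs at most*

$$b\cdot c(x)-(b-1)\,c_{st}.$$

*In particular, the factor is 2 for all cycle-cut solutions. For this class it cannot be lowered, either for tours or for paths.*

Thus *ATSP*/*HK* ≤ b whenever some optimal solution has such a decomposition. The theorem falls short of determining the integrality ratio of (1), because a solution may have a large piece with large denominators. At the end of §3 we show where the method stops.

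## 2. Definitions

Digraphs may have parallel arcs but no loops. Contracting a vertex set deletes the arcs inside it and keeps all other arcs, with their names and values. All probability distributions have finite support.

**Definition 2.1.** A *Held-Karp point* on a digraph G = (V,E) with |V| ≥ 2 is a feasible solution x of (1). It is *k-coarse* if, for all u ≠ v, the total value x(u,v) of the arcs from u to v is a multiple of 1/k.

The degree equations give x(δ⁺(U)) = x(δ⁻(U)) for every U. Hence the complement of a tight set is tight, and contracting a tight set gives a Held-Karp point.

**Definition 2.2.** A *tight tree* for x is a tree T with leaf set V such that every internal node has degree at least 3, and deleting any edge of T divides V into two tight sets. The *piece* at an internal node p is the Held-Karp point obtained by contracting, for each component of T−p, the vertices of G that lie in it.

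A decomposition along tight cuts means a tight tree. The number of vertices of the piece at p is the degree of p. Thus x is a cycle-cut solution exactly when it has a tight tree whose internal nodes all have degree 3.

Now fix a *root* r ∈ V and put S = V∖{r}. An arc is *inner* if both of its ends lie in S.

**Definition 2.3.** A *route* is a directed walk that begins with an arc e leaving r, ends with an arc f entering r, and does not meet r in between. Its *type* is (e,f). A *turn* at v ∈ S is a pair in δ⁻(v)×δ⁺(v). A walk uses the turn each time it traverses these two arcs consecutively. Closed walks are read cyclically.

**Definition 2.4.** A *sweep* consists of a route and a finite collection of closed walks in S, whose inner arcs together form a weakly connected digraph on all of S. In addition, one use of a turn is *marked* at each v ∈ S. The type of a sweep is the type of its route.

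For a route or sweep W, let N_W(τ) be the number of times it uses the turn τ. Let N_W(a) be the number of times it uses the arc a.

**Definition 2.5.** A *coupling* is a probability distribution κ on δ⁺(r)×δ⁻(r) whose two marginals are given by x. A *b-scheme* for (x,κ) consists of a random sweep W and a random route P, each with type distributed as κ, such that the following hold for every v ∈ S.

(i) The distribution κ_v of the marked turn at v has marginals x on δ⁻(v) and on δ⁺(v).

(ii) For every turn τ at v,

$$\mathbb E\,N_W(\tau)+(b-1)\,\mathbb E\,N_P(\tau)\le b\,\kappa_v(\tau).\tag{2}$$

The point x is *b-good* if a b-scheme exists for every root and every coupling.

All these conditions are linear in x, κ, and the distributions of W and P. Therefore, for a fixed digraph and root, *the pairs (x,κ) that have a b-scheme form a convex set.*

We use two classical theorems, both of which can be found in Schrijver [11].

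- The polytope of nonnegative edge weights of a bipartite multigraph with prescribed integer sums at the vertices has integral vertices.
- (Edmonds [2].) If every nonempty subset of V∖{r} is entered by at least k arcs, then the digraph contains k arc-disjoint spanning arborescences directed away from r.

## 3. Good points and their analysis

We first show that schemes can be joined along a tight cut without loss.

**Proposition 3.1.** *Let x be a Held-Karp point with root r and coupling κ, and let U ⊆ S be tight. Let x′ arise by contracting U, and let x″ arise by contracting V∖U. If (x′,κ) has a b-scheme and x″ is b-good, then (x,κ) has a b-scheme.*

*Proof.* Let u be the vertex of x′ that replaces U, and let (W′,P′) be a b-scheme for (x′,κ). Root x″ at the vertex that replaces V∖U. The turns at u are exactly the possible types in x″. By (i), the distribution κ_u is a coupling for x″. Let (W″,P″) be a b-scheme for (x″,κ_u).

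Draw W′ and P′, and expand each use of a turn τ = (e,f) at u as follows.

- For the marked use in W′, draw a fresh copy of W″ conditioned on having type τ. Insert the inner arcs of its route between e and f. Add its closed walks and keep its marks.
- For any other use, in W′ or in P′, draw a fresh copy of P″ conditioned on having type τ. Insert its inner arcs between e and f.

By (2), every turn that occurs with positive probability has κ_u(τ) > 0, so these conditional distributions exist. Call the results W and P.

The types of W and P are those of W′ and P′. The inner arcs of the inserted sweep connect U. The inner arcs of W′ connect S once U is contracted. Hence W is a sweep.

At vertices of S∖U, the turns and marks have not changed, so (i) and (ii) hold there. The type of the inserted sweep has distribution κ_u, so this sweep has the same distribution as W″. This gives (i) at the vertices of U.

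It remains to check (ii) in U. For a turn τ at u, put

$$\lambda(\tau)=\mathbb E\,N_{W'}(\tau)-\kappa_u(\tau)+(b-1)\,\mathbb E\,N_{P'}(\tau).$$

This counts the unmarked uses of τ, with those in P′ weighted by b−1. By (2), λ(τ) ≤ (b−1)κ_u(τ). So for a turn σ at a vertex v ∈ U,

$$
\begin{aligned}
\mathbb E\,N_W(\sigma)+(b-1)\,\mathbb E\,N_P(\sigma)
&=\mathbb E\,N_{W''}(\sigma)+\sum_{\tau:\,\kappa_u(\tau)>0}\lambda(\tau)\,\mathbb E\big[N_{P''}(\sigma)\mid P''\text{ has type }\tau\big]\\
&\le \mathbb E\,N_{W''}(\sigma)+(b-1)\,\mathbb E\,N_{P''}(\sigma)\\
&\le b\,\kappa_v(\sigma). \qquad\square
\end{aligned}
$$

The next two lemmas treat the two kinds of pieces in Theorem 1.1.

**Lemma 3.1.** *A Held-Karp point that is k-coarse for some k ≤ b is b-good.*

*Proof.* Fix a root r and a coupling κ. We first reduce to a k-regular multidigraph.

For u,v ∈ S, let A(u,v) be k times the probability under κ that e has head u and f has tail v. The row and column sums of A are the integers k·x(r,u) and k·x(v,r). Hence A is the expectation of a random nonnegative integer matrix with the same row and column sums. Draw this matrix. For each unit in position (u,v), draw a pair (e,f) from κ, conditioned on e having head u and f having tail v. This gives k pairs (e₁,f₁),…,(e_k,f_k). Also, for all distinct u,v ∈ S, draw k·x(u,v) arcs from u to v, with replacement and with probabilities proportional to x.

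Let D consist of all the arcs drawn, with repeated arcs treated as distinct copies. For all distinct u,v ∈ V it has exactly k·x(u,v) arcs from u to v. Thus every indegree and outdegree of D is k, and every nonempty proper vertex set is entered at least k times.

Let x^D be the vector of multiplicities divided by k, and let κ^D be uniform on the k pairs. The expectation of (x^D,κ^D) is (x,κ). By convexity it suffices to find a b-scheme for each (x^D,κ^D). We construct it in D. Identifying the copies of an arc afterwards only adds up instances of (i) and (ii).

By Edmonds' theorem, D has arc-disjoint spanning arborescences T₁,…,T_k rooted at r. Only k arcs leave r, so each arborescence contains exactly one of them. Number the arborescences so that e_i ∈ T_i. The inner arcs of each T_i then connect S. Moreover, the k arcs entering a vertex of S belong to the k different arborescences.

Let P_i be the path in T_i from r to the tail of f_i, followed by f_i. The P_i are arc-disjoint routes, and P_i has type (e_i,f_i). At each v ∈ S, their turns form a partial matching between the entering and the leaving arcs. Extend it to a perfect matching π_v. Following these matchings partitions the arcs of D into P₁,…,P_k and a collection 𝒞 of closed walks in S.

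Let W_i consist of P_i and 𝒞. No arc of T_i lies on P_j for j ≠ i, so W_i contains T_i. At each v ∈ S, mark the turn of π_v whose entering arc is in T_i. This makes W_i a sweep of type (e_i,f_i).

Choose i uniformly at random, and take W = W_i and P = P_i. The marked turn at v is uniform on π_v, which gives (i). Only turns of π_v are used at v, and for each of them the right side of (2) is b/k. If the turn lies on some P_j, the left side is 1/k + (b−1)/k = b/k. If it lies on 𝒞, the left side is 1, which is at most b/k. □

**Lemma 3.2.** *Every Held-Karp point on at most b+1 vertices is b-good.*

*Proof.* We use induction on the number of vertices. Fix the digraph and the root. Let Q be the polytope of all pairs (x,κ) in which x is a Held-Karp point and κ is a coupling for x. By convexity, we may assume that (x,κ) is a vertex of Q.

Suppose that some tight set U ⊆ S satisfies 2 ≤ |U| ≤ |S|−1. Then both contractions in Proposition 3.1 have fewer vertices. They are b-good by induction, and the proposition gives a b-scheme.

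Now suppose that there is no such set. This is always the case when |V| ≤ 3, so the induction needs no separate base. As coordinates for Q we use κ and the values of x on inner arcs, since κ determines the other values.

Form a bipartite multigraph with vertices v⁺ and v⁻ for each v ∈ S. It has

- an edge u⁺v⁻ for each inner arc from u to v, and
- a *red* edge u⁺v⁻ for each pair (e,f) ∈ δ⁺(r)×δ⁻(r), where u is the tail of f and v is the head of e.

Nonnegativity and the degree equations on S say that our coordinates lie in the perfect matching polytope M of this graph. The equations at r say that they lie in the hyperplane H on which the red edges have total weight 1.

Since complementary cuts have equal values, only the cut constraints for U ⊆ S are needed. Those for singletons and for S are degree equations. All others are strict at (x,κ). Hence (x,κ) is a vertex of M∩H, and so it lies in a face of M of dimension at most 1.

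If it is a vertex of M, then x is integral. Otherwise it lies in the relative interior of an edge of M that is not contained in H. It then equals (1−t)M₀ + tM₁, where M₀ and M₁ are perfect matchings whose numbers of red edges satisfy

$$k_0<1<k_1,\qquad (1-t)k_0+tk_1=1 .$$

It follows that k₀ = 0 and t = 1/k₁. Thus k₁x is integral, and k₁ ≤ |S| ≤ b. In both cases Lemma 3.1 gives a b-scheme. □

We now pass from schemes to costs.

**Lemma 3.3.** *If x is b-good, then ATSP ≤ b·c(x). In the path version, some Hamiltonian s–t path costs at most b·c(x) − (b−1)c_{st}.*

*Proof.* Choose any root r. In the path version, let r be the added vertex. Take a b-scheme (W,P) for the product coupling.

Every arc a has an end v in S, and each use of a belongs to exactly one use of a turn at v. Sum (2) over the turns at v that contain a, and apply (i). This gives

$$\mathbb E\,N_W(a)+(b-1)\,\mathbb E\,N_P(a)\le b\,x_a .$$

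Therefore

$$\mathbb E\,c(W)\le b\,c(x)-(b-1)\,\mathbb E\,c(P).\tag{3}$$

The arcs of W form a connected multidigraph on V in which indegree equals outdegree at every vertex. An Euler tour of it can be shortcut to a Hamiltonian cycle at no extra cost. This proves the first claim.

In the path version, W visits r once. Deleting r from the Euler tour leaves an s–t walk through all cities, which can be shortcut to a Hamiltonian s–t path. Every route costs at least c_{st}, so (3) proves the second claim. □

For the lower bound we only have to check that the known examples lie in our class.

**Lemma 3.4.** *For every ε > 0 there are a metric instance and a cycle-cut solution x for which the optimum exceeds (2−ε)c(x). This holds for tours and for paths.*

*Proof.* We recall the digraphs of [1], writing q for their width parameter. G₁ is a bidirected path, whose ends are called its source and sink. G_j has a source u₀ = v₀, a sink u_{q+1} = v_{q+1}, and copies H₁,…,H_q of G_{j−1}, where H_i has source u_i and sink v_i. It also has arcs (u_i,u_{i+1}) and (v_{i+1},v_i) for 0 ≤ i ≤ q. The digraph L_j omits the source and sink and joins the copies cyclically instead.

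It is proved in [1, Lemmas 3.2 and 3.3] that x ≡ 1/2 is feasible on L_j, and that *ATSP*/c(x) tends to 2 for suitable shortest-path costs as j and q grow.

Call each recursively embedded copy of some G_i in L_j a *block*. A block has one external entering arc and one external leaving arc at its source, and likewise at its sink. List the parts of a block in order: the source, the sub-blocks, and the sink. For a copy of G₁, list the vertices of the path. Every nonempty initial segment of this list is entered by exactly two arcs, so it is tight. The same holds for the proper initial segments of H₁,…,H_q in L_j.

Building each block, and finally L_j, by adding one part at a time gives a binary tree whose proper subsets of V are all tight. Suppress its top node, which has degree 2. The result is a tight tree whose internal nodes all have degree 3.

For paths, replace a city v by two copies s and t at distance zero from each other. Move the values on arcs leaving v to s, and those on arcs entering v to t. Put value 1 on (t,r) and (r,s), where r is the added vertex. A cut that splits {t,r,s} is crossed by an arc of value 1, and every other cut corresponds to an old one. So the new point is feasible.

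The sets {t,r} and {t,r,s} are tight, so it is again a cycle-cut solution. A Hamiltonian s–t path gives a tour of the old instance of the same cost. □

Combining these results gives Theorem 1.1, which we restate in the terms of §2.

**Theorem 3.1.** *Suppose that a Held-Karp point x has a tight tree in which every piece either has at most b+1 vertices or is k-coarse for some k ≤ b. Then x is b-good, and the bounds of Lemma 3.3 hold. For cycle-cut solutions they hold with b = 2, and this factor is best possible.*

*Proof.* We use induction on the number of internal nodes of the tree. If there is only one, then x is its own piece, and Lemma 3.1 or Lemma 3.2 applies.

Otherwise, choose an edge of the tree between two internal nodes. Contracting either side of its cut gives a Held-Karp point with a smaller tight tree, whose pieces are among those of x. Both contractions are b-good by induction. Given a root and a coupling, apply Proposition 3.1 with U the side that does not contain the root. Hence x is b-good.

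Lemmas 3.3 and 3.4 give the remaining statements. □

One consequence is that the extreme points of (1) with the largest supports have small ratios.

**Corollary 3.1.** *If an extreme point x of (1) has m nonzero entries, then ATSP ≤ (3n−2−m)·c(x). In particular, the factor is 2 if m meets the known upper bound 3n−4.*

*Proof.* Fix a vertex r. By the standard uncrossing theorem (Vempala and Yannakakis [15], Goemans [4]), x is determined on its support by the degree equations and the equations of a laminar family of tight subsets of V∖{r}. Let ℓ be the number of sets in this family other than singletons and V∖{r}. The degree equations have rank at most 2n−1, so m ≤ 2n−1+ℓ.

The family, together with the singletons and V∖{r}, defines a tight tree with ℓ+1 internal nodes. Their degrees are at least 3 and sum to n+2ℓ. Each degree is therefore at most n−ℓ ≤ 3n−1−m. Apply Theorem 3.1. □

Finally, Lemma 3.2 cannot be extended to larger pieces. For q ≥ 3, take a directed cycle on ℤ_q with value 1−1/q on each arc. Join a root r to every vertex of the cycle in both directions, with value 1/q. Let κ enter at a uniformly random vertex i and leave from i−2.

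Every route of such a type uses at least q−2 arcs of the cycle. Every sweep must also visit i−1, so it uses at least 2q−2. The cycle has total value q−1, so a b-scheme requires

$$2q-2+(b-1)(q-2)\le b(q-1),$$

that is, b ≥ q. This point is an average of q Hamiltonian cycles, so it has no integrality gap itself. It shows that a proof of the bound 2 for all solutions along these lines would have to restrict the couplings passed down to a piece.
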